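\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[margin=1in]{geometry}

\title{The Rate Region of the Scalar Gaussian Two-Description Problem
with Unequal Gaussian Side Information at Its Three Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\bL}{\bm\Lambda}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}

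\begin{document}
\maketitle

\begin{abstract}
We obtain the rate region of the two-description problem for a
memoryless scalar Gaussian source under mean squared error, when each
of the three decoders has its own jointly Gaussian side information
that the encoder does not see. No order is assumed among the side
information qualities or among the distortions. The region is explicit,
and contains the regions of Ozarow, of Wyner and Ziv, and of Heegard
and Berger for two decoders as special cases. For the same source, two
descriptions and any finite number of decoders, we determine the
individual rate bounds exactly and the sum rate to within one bit. The
gap vanishes if every decoder that receives both descriptions has side
information at least as good as every decoder that receives one. For a
vector Gaussian source with individual and central decoders, and
distortion matrices no larger than those given by side information
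alone, we obtain the sum rate of $L$ descriptions and the region for
$L=2$ in two cases: when the central decoder has the best side
information, and when the side information is arbitrary but the
individual distortions are below an explicit threshold.
\end{abstract}

\newpage
\section{Introduction}

In the two-description problem, an encoder represents a source by two
messages. Each of two side decoders receives one message, and a central
decoder receives both. For a scalar Gaussian source under mean squared
error, Ozarow~\cite{Ozarow} shows that the scheme of El Gamal and
Cover~\cite{EGC} is optimal. In the Wyner-Ziv problem~\cite{WZ,Wyner},
there is one message, and the decoder has side information that the
encoder does not see. We study the combination of these two problems,
where each of the three decoders has its own side information.

The exact results that we know for this combination are of two kinds.
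Those of the first kind remove one side decoder. What remains is
successive refinement with side information, which is introduced
in~\cite{SM} and includes the two-decoder problem of Heegard and
Berger~\cite{HB}. Its scalar Gaussian version is solved in~\cite{TD07}
when the side information improves from stage to stage, and
in~\cite{TD08} for any order. The vector Gaussian version with improving
side information is solved in~\cite{XGLC}.

Results of the second kind keep the three decoders and tie their side
information together. Reference~\cite{DV} formulates the problem, gives
achievable regions, and solves the Gaussian case in which the side
information is common to the decoders. References~\cite{WWYS06,WWYS09}
give different side information to the side decoders and both sequences
to the central decoder. A tight scalar Gaussian result is reported
there, and we do not claim that case as new.

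In the results of the second kind, the central decoder can imitate
either side decoder. This fails in a natural situation, where receivers
with good side information take one description and a receiver with
poor side information takes both. Each description may then be useless
to the central decoder by itself, while the pair is useful. To the best
of our knowledge, the rate region for three arbitrary side information
qualities has not been determined.

Here, we determine this region for a scalar Gaussian source with
jointly Gaussian side information. We associate a rectangle with each
decoder, and measure it so that its area is the Wyner-Ziv rate of that
decoder. The sum rate is then governed by two areas: the part of the
central rectangle that the side rectangles leave uncovered, and the
overlap of the side rectangles. The same expression is an outer bound
for any finite number of decoders, and we show that it is within one
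bit of an achievable sum rate. It is exact if no decoder of a single
description has better side information than a decoder of both. For
vector sources with individual and central decoders, we extend the
result of Wang and Viswanath~\cite{WV} to unequal side information,
assuming that the central decoder has the best side information or that
the individual distortions are small.

Our converse combines two tools. One is the auxiliary noisy observation
of Ozarow~\cite{Ozarow}. The other is the monotonicity of the Fisher
information matrix in the noise covariance, which Ekrem and
Ulukus~\cite{EU} use to evaluate the capacity region of the degraded
Gaussian MIMO broadcast channel, and which they propose as a tool for
other multi-terminal problems. In our setting it turns a distortion
constraint at one side information quality into a constraint at every
better quality. We apply it to the $n$-letter messages, so no
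single-letter outer bound is needed.

Our schemes use correlated quantization~\cite{EGC}, a common
layer~\cite{ZB}, joint decoding of binned descriptions~\cite{PPR,DV},
and nested layers of bins~\cite{TD08}. We add a network coding step on
the bin indices. When both side decoders need the same bin index, one
description carries that index, and the other carries its modulo-two
sum with an index meant for the central decoder. The side decoders lose
nothing, and the central decoder obtains both indices.

Our results do not settle every version of the problem. With more than
three decoders and unordered side information, a gap of at most one bit
remains. For vector sources we need one of the two conditions above.
Without an order on vector side information, even the problem with one
message and two decoders is solved in~\cite{UW} only in special cases.

\section{Source Model and Main Results}

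The source $X$ is a zero-mean Gaussian vector of length $d$ with
covariance matrix $\bK\succ\bzero$. There are finitely many decoders.
Decoder $k$ observes $Y_k$, which is jointly Gaussian with $X$, and the
tuples $(X,\{Y_k\})$ are i.i.d.\ in time. We assume
$\Cov(X|Y_k)\succ\bzero$, and call
\begin{align}
\bL_k=\Cov(X|Y_k)^{-1}\succeq\bK^{-1}
\end{align}
the quality of $Y_k$. A decoder without side information has
$\bL_k=\bK^{-1}$. Since $E[X|Y_k]$ is a sufficient statistic whose joint
law with $X$ is fixed by $\bK$ and $\bL_k$, only the quality of $Y_k$
matters.

The encoder maps $X^n$ to messages $M_1,\ldots,M_L$. Decoder $k$ receives
a fixed nonempty subset of them, and uses these and $Y_k^n$ to form
$\hat X_k^n$. Given $\bD_k\succ\bzero$, the rates $(R_1,\ldots,R_L)$ are
achievable if, for every $\epsilon>0$, there is a code in which $M_l$
takes at most $e^{n(R_l+\epsilon)}$ values and
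\begin{align}
\frac1n\sum_{i=1}^nE\left[(X_i-\hat X_{k,i})(X_i-\hat X_{k,i})^\top\right]
\preceq\bD_k+\epsilon\bI\quad\textrm{for all }k
\end{align}
The rate region is the set of achievable rates. Logarithms are natural,
and we write
\begin{align}
r(\bP,\bL)=\frac12\log\frac{|\bL+\bP|}{|\bL|}
\end{align}

We first take $d=1$ and $L=2$. We write $\lambda_k$ for the quality and
$D_k$ for the distortion, and set
\begin{align}
p_k=\max\left\{0,\;1/D_k-\lambda_k\right\}
\end{align}
The rectangle of decoder $k$ is the set
$[\lambda_k,\infty)\times(0,p_k]$ in the positive quadrant of the
$(\lambda,p)$ plane. We equip this quadrant with the measure
\begin{align}
d\mu=\frac{d\lambda\,dp}{2(\lambda+p)^2}
\end{align}
so that the rectangle has measure $r(p_k,\lambda_k)$, the Wyner-Ziv rate
of decoder $k$. This is a continuous form of the decomposition into rate
blocks in~\cite{TD08}.

A decoder is of class 1 if it receives only $M_1$, of class 2 if it
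receives only $M_2$, and of class 0 if it receives both. Let $\cQ_c$ be
the union of the rectangles of class $c$. We define
\begin{align}
\nu(\mathcal E)&=\mu\big(\mathcal E\cap(\cQ_0\setminus(\cQ_1\cup\cQ_2))\big)
-\mu\big(\mathcal E\cap\cQ_1\cap\cQ_2\big)\label{nu}\\
\Delta(\tau)&=\nu(\{\lambda\ge\tau\}),\qquad
\Delta^*=\sup_{\tau>0}\Delta(\tau)
\end{align}
Letting $\tau\to\infty$ shows that $\Delta^*\ge0$. For $\delta\ge0$, let
$\cR(\delta)$ be the set of pairs $(R_1,R_2)$ with
\begin{align}
R_1\ge\mu(\cQ_1),\qquad R_2\ge\mu(\cQ_2),\qquad
R_1+R_2\ge\mu(\cQ_1)+\mu(\cQ_2)+\delta
\end{align}
Our main result is the following.

\begin{Theo}\label{thm_three}
Let $d=1$ and $L=2$, and let there be one decoder of each class, indexed
by its class. For all qualities $\lambda_0,\lambda_1,\lambda_2$ and all
positive distortions, the rate region is $\cR(\Delta^*)$. Moreover,
\begin{align}
\Delta^*=\begin{cases}
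\max\{0,\Delta(\lambda_0)\}, & p_0\le p_1+p_2\\
\max\left\{\Delta(\lambda_0),\Delta(\max\{\lambda_0,\tau^*\})\right\}, & p_0>p_1+p_2
\end{cases}\label{closed_form}
\end{align}
where $\tau^*$ is the largest root of
$(p_0-p_1-p_2)\tau^2-2p_1p_2\tau-p_0p_1p_2=0$.
\end{Theo}

Without side information, this is Ozarow's region. For $p_2=0$, the
bounds are $R_1\ge\mu(\cQ_1)$ and $R_1+R_2\ge\mu(\cQ_0\cup\cQ_1)$, which
are the Wyner-Ziv and Heegard-Berger rates.

For an example outside the known cases, let the source have unit
variance, and let $\lambda_1=\lambda_2=8$, $D_1=D_2=1/16$ and
$\lambda_0=1$. The Wyner-Ziv rate of each side decoder is half a bit. If
both descriptions have exactly this rate, Theorem~\ref{thm_three} shows
that the least distortion of the central decoder, which has no side
information, is $3/7$.

The next theorem allows any number of decoders in each class.

\begin{Theo}\label{thm_many}
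Let $d=1$ and $L=2$. For any finite set of decoders, the rate region
contains $\cR(\Delta^*+\log2)$ and is contained in $\cR(\Delta^*)$. It
equals $\cR(\Delta^*)$ if every quality in class 0 is at least as large
as every quality in classes 1 and 2.
\end{Theo}

Finally, we consider vector sources and $L\ge2$ descriptions. Decoder $l$
receives $M_l$ for $l=1,\ldots,L$, and decoder 0 receives all messages.

\begin{Theo}\label{thm_vector}
Let $\bzero\prec\bD_k\preceq\bL_k^{-1}$ and $\bP_k=\bD_k^{-1}-\bL_k$ for
$k=0,\ldots,L$. Assume one of the following conditions.
\begin{enumerate}
\item[(i)] $\bL_0\succeq\bL_l$ for $l=1,\ldots,L$.
\item[(ii)] There is a matrix $\bL_*$ such that
$\bL_l\preceq\bL_*\preceq\bP_l$ and $|\bK\bL_*|\ge4^d|\bK\bL_l|^2$ for
$l=1,\ldots,L$.
\end{enumerate}
Then the least achievable sum rate is
\begin{align}
\sum_{l=1}^Lr(\bP_l,\bL_l)+\max_{\bzero\preceq\bB\preceq\bL_0^{-1}}\Psi(\bB),
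\qquad
\Psi(\bB)=\frac12\log\frac{|\bI+\bB\bP_0|}{\prod_{l=1}^L|\bI+\bB\bP_l|}
\label{vector_sum}
\end{align}
For $L=2$, the rate region is given by this bound on the sum rate
together with $R_l\ge r(\bP_l,\bL_l)$, $l=1,2$.
\end{Theo}

Neither condition orders $\bL_1,\ldots,\bL_L$ among themselves, or the
distortion matrices among themselves. Taking $\bL_*$ to be a large
multiple of $\bI$ shows that, for arbitrary qualities, (ii) holds once
$\bD_1,\ldots,\bD_L$ are small enough.

\section{Proof of Theorem~\ref{thm_three}}

\subsection{Background}

We need one lemma for the converse and two for achievability.

Let $M$ be a finite-valued function of $X^n$, and let $Y$ be side
information of quality $\bL$. We write
\begin{align}
H_M(\bL)=\frac1nH(M|Y^n),\qquad
\bE_M(\bL)=\frac1n\sum_{i=1}^nE\left[\Cov(X_i|M,Y^n)\right]
\end{align}

\begin{Lem}\label{lem_monotone}
Let $\bL'\succeq\bL\succeq\bK^{-1}$. Let $\bP$ be symmetric with
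$\bL+\bP\succ\bzero$, and assume $\bE_M(\bL)\preceq(\bL+\bP)^{-1}$. Then
\begin{align}
\bE_M(\bL')&\preceq(\bL'+\bP)^{-1}\label{mono_a}\\
H_M(\bL)-H_M(\bL')&\ge r(\bP,\bL)-r(\bP,\bL')\label{mono_b}\\
H_M(\bL)&\ge r(\bP,\bL)\label{mono_c}
\end{align}
\end{Lem}

Inequality (\ref{mono_a}) is the error covariance form of Lemma~2
of~\cite{EU}, and (\ref{mono_b}) corresponds to the integration of the de
Bruijn identity there. We include a direct proof.

\medskip\noindent\textbf{Proof.}
Set $\bA=(\bL'-\bL)^{1/2}$ and $\bD=(\bL+\bP)^{-1}$. Let
$\tilde Y=\bA X+N$, where $N$ is an independent standard Gaussian vector.
Then $(Y,\tilde Y)$ has quality $\bL'$. With $\bar X_i=E[X_i|M,Y^n]$,
estimate $X_i$ by $\bar X_i+\bG(\tilde Y_i-\bA\bar X_i)$, where
$\bG=\bD\bA(\bI+\bA\bD\bA)^{-1}$. The average error covariance is at most
\begin{align}
(\bI-\bG\bA)\bD(\bI-\bG\bA)^\top+\bG\bG^\top=(\bD^{-1}+\bA^2)^{-1}
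\end{align}
which proves (\ref{mono_a}). Next, the average covariance of
$\tilde Y_i-\bA\bar X_i$ is at most $\bI+\bA\bD\bA$. The Gaussian bound on
entropy and the concavity of $\log|\cdot|$ give
\begin{align}
H_M(\bL)-H_M(\bL')
&=\frac1nh(\tilde Y^n|Y^n)-\frac1nh(\tilde Y^n|M,Y^n)\\
&\ge\frac12\log\frac{|\bI+\bA\bL^{-1}\bA|}{|\bI+\bA\bD\bA|}
=r(\bP,\bL)-r(\bP,\bL')
\end{align}
For (\ref{mono_c}), take $\bL'=\bL+t\bI$, use $H_M(\bL')\ge0$, and let
$t\to\infty$. \hfill$\Box$

\medskip
All of our schemes are instances of one random code. It is built from
an ordered list of \emph{layers}
\begin{align}
V_j=\bH_jX+N_j,\qquad j=1,\ldots,m
\end{align}
where $(N_1,\ldots,N_m)$ is Gaussian with a nonsingular covariance
matrix, and is independent of the source and the side information. Layer
$j$ has a set $\pi(j)\subseteq\{1,\ldots,j-1\}$ of ancestors, with
$\pi(i)\subseteq\pi(j)$ whenever $i\in\pi(j)$. A set of layers is
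\emph{closed} if it contains the ancestors of its members. For a set
$\cA$ of layers, we stack the corresponding quantities and define
\begin{align}
\bP_\cA&=\bH_\cA^\top\Cov(N_\cA)^{-1}\bH_\cA\\
\kappa(\cA)&=h(N_\cA)-\sum_{j\in\cA}h(N_j|N_1,\ldots,N_{j-1})\ge0\\
F_k(\cA)&=r(\bP_\cA,\bL_k)+\kappa(\cA)
=h(V_\cA|Y_k)-\sum_{j\in\cA}h(N_j|N_1,\ldots,N_{j-1})\label{F_def}
\end{align}
We call $\bP_\cA$ the \emph{precision} of $\cA$, since
$\Cov(X|V_\cA,Y_k)=(\bL_k+\bP_\cA)^{-1}$. A \emph{fresh} layer of precision
$\bP\succeq\bzero$ is $\bP^{1/2}X+N$, where $N$ is standard Gaussian and
independent of all other noises. Adding it to a set increases the
precision by $\bP$ and does not change $\kappa$.

The encoder selects one codeword index for each layer. A \emph{hash} of
rate $R$, supported on a closed set, is a uniformly random map from the
index tuples of that set to binary strings of length
$\lfloor nR/\log2\rfloor$. A description is a list of hash values, and
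its rate is the sum of their rates.

\begin{Lem}\label{lem_code}
Suppose that each decoder $k$ can compute, from the descriptions that it
receives, the values of a family of mutually independent hashes. Suppose
also that it has closed sets
$\emptyset=\cA_0\subset\cdots\subset\cA_s$ with the following property.
For every $u=1,\ldots,s$ and every closed $\cB$ with
$\cA_{u-1}\subseteq\cB\subsetneq\cA_u$, the hashes of the family whose
support is contained in $\cA_u$ but not in $\cB$ have total rate at least
\begin{align}
F_k(\cA_u)-F_k(\cB)\label{need}
\end{align}
Then the rates of the descriptions are achievable with distortion
$(\bL_k+\bP_{\cA_s})^{-1}$ at decoder $k$.
\end{Lem}

We say that the decoder decodes $\cA_1,\ldots,\cA_s$ in turn. The families
of different decoders may depend on one another, and the network coding
step uses this freedom. The proof is a standard random coding argument
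with the likelihood encoder of~\cite{SCP}, and is given in
Appendix~\ref{app_code}.

The last lemma records the correlated test channel of~\cite{Ozarow,EGC}
in the form that we need.

\begin{Lem}\label{lem_pair}
Let $d=1$. Let $\mathbf h_1,\mathbf h_2$ be vectors with
$\|\mathbf h_l\|^2=q_l$, and let $\tau>\sqrt{q_1q_2}$. Let
$U_l=\mathbf h_lX+N_l$, where the noises are jointly Gaussian with
$\Cov(N_l)=\bI$ and $E[N_1N_2^\top]=-\mathbf h_1\mathbf h_2^\top/\tau$.
Then the joint noise covariance is positive definite, $(U_1,U_2)$ has
precision
\begin{align}
q(\tau)=\frac{q_1+q_2+2q_1q_2/\tau}{1-q_1q_2/\tau^2}
\end{align}
and
\begin{align}
I(N_1;N_2)=r(q(\tau),\tau)-r(q_1,\tau)-r(q_2,\tau)\label{gamma}
\end{align}
\end{Lem}

\noindent\textbf{Proof.}
Rotate each $U_l$ so that $\mathbf h_l$ lies along the first axis. The
other coordinates are independent noise. The first coordinates have
noise correlation $-\sqrt{q_1q_2}/\tau$, which gives $q(\tau)$ and
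$I(N_1;N_2)=-\frac12\log(1-q_1q_2/\tau^2)$. Then (\ref{gamma}) follows from
$(1+q(\tau)/\tau)(1-q_1q_2/\tau^2)=(1+q_1/\tau)(1+q_2/\tau)$.
\hfill$\Box$

\medskip
The function $q(\tau)$ is continuous and nonincreasing, and tends to
$q_1+q_2$ as $\tau\to\infty$. If $q_1q_2>0$, it tends to infinity as
$\tau$ decreases to $\sqrt{q_1q_2}$.

\subsection{Converse}\label{sec_converse}

In this subsection and the next, $d=1$ and $L=2$, and the number of
decoders is arbitrary. For fixed $\tau$, the bounds below are continuous
in the rates and the distortions. We may therefore consider a code that
meets the constraints with $\epsilon=0$. Let $\lambda_{\min}$ be the
reciprocal of the source variance, so that $H_M(\lambda_{\min})=H(M)/n$.

Let $(M,\cQ)$ be one of the three pairs
\begin{align}
(M_1,\cQ_1),\qquad(M_2,\cQ_2),\qquad
\big((M_1,M_2),\;\cQ_0\cup\cQ_1\cup\cQ_2\big)
\end{align}
Every decoder $k$ that contributes a nonempty rectangle to $\cQ$ receives
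a function of $M$, so $\bE_M(\lambda_k)\le1/(\lambda_k+p_k)$. Let $p(t)$
be the height of $\cQ$ at $\lambda=t\ge\lambda_{\min}$. By (\ref{mono_a}),
\begin{align}
\bE_M(t)\le\frac1{t+p(t)}
\end{align}
where the case $p(t)=0$ is trivial. The function $p(t)$ is a
right-continuous step function. Applying (\ref{mono_b}) on each interval
on which it is constant, and adding, we get
\begin{align}
H_M(t)-H_M(t')\ge\mu(\cQ\cap\{t\le\lambda<t'\}),\qquad
\lambda_{\min}\le t\le t'\label{strip}
\end{align}
Taking $t=\lambda_{\min}$ and $t'\to\infty$ gives $R_l\ge\mu(\cQ_l)$.

Now fix $\tau\ge\lambda_{\min}$. We have
\begin{align}
R_1+R_2&\ge\sum_{l=1}^2\mu(\cQ_l\cap\{\lambda<\tau\})
+H_{M_1}(\tau)+H_{M_2}(\tau)\label{c1}\\
&\ge\sum_{l=1}^2\mu(\cQ_l\cap\{\lambda<\tau\})+H_{(M_1,M_2)}(\tau)\label{c2}\\
&\ge\sum_{l=1}^2\mu(\cQ_l\cap\{\lambda<\tau\})
+\mu\big((\cQ_0\cup\cQ_1\cup\cQ_2)\cap\{\lambda\ge\tau\}\big)\label{c3}\\
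&=\mu(\cQ_1)+\mu(\cQ_2)+\Delta(\tau)\label{c4}
\end{align}
where (\ref{c1}) and (\ref{c3}) follow from (\ref{strip}), (\ref{c2}) from
the subadditivity of entropy, and (\ref{c4}) from (\ref{nu}). Since
$\Delta(\tau)=\Delta(\lambda_{\min})$ for $\tau<\lambda_{\min}$, the rate
region is contained in $\cR(\Delta^*)$.

\subsection{Nested Layers with Network Coding}\label{sec_nested}

The problem is symmetric in the two descriptions, and time sharing is
allowed. Hence, to show that $\cR(\delta)$ is achievable, it suffices to
achieve the corner $(\mu(\cQ_1),\mu(\cQ_2)+\delta)$.

Let $\alpha_1<\cdots<\alpha_m$ be the distinct positive values of $p_k$,
and let $\alpha_0=0$. We show that $\cR(\Delta')$ is achievable, where
\begin{align}
\Delta'=\max_{0\le j\le m}\nu(\{p>\alpha_j\})\label{horizontal}
\end{align}
The term $j=m$ is zero, so $\Delta'\ge0$. The converse cuts the plane
vertically, whereas (\ref{horizontal}) cuts it horizontally.

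Let $V_j$ be a fresh layer of precision $\alpha_j-\alpha_{j-1}$, with all
earlier layers as its ancestors. Let $\cS_j$ be the strip
$\{\alpha_{j-1}<p\le\alpha_j\}$. Decoder $k$ decodes the layers with
$\alpha_j\le p_k$ one at a time. By (\ref{need}), step $j$ requires hashes
supported on $\{1,\ldots,j\}$ of total rate
\begin{align}
r(\alpha_j,\lambda_k)-r(\alpha_{j-1},\lambda_k)\label{layer_need}
\end{align}
This is the measure of the part of its rectangle that lies in $\cS_j$.

For each $j$, take independent hashes $c_j,f_{1j},f_{2j},e_j$ supported on
$\{1,\ldots,j\}$. Their rates are the measures of the intersections of
$\cS_j$ with
\begin{align}
\cQ_1\cap\cQ_2,\qquad\cQ_1\setminus\cQ_2,\qquad\cQ_2\setminus\cQ_1,\qquad
\cQ_0\setminus(\cQ_1\cup\cQ_2)
\end{align}
respectively. Place every $c_j$ and $f_{lj}$ in description $l$, which then
has rate $\mu(\cQ_l)$. This meets (\ref{layer_need}) for classes 1 and 2.
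It also meets (\ref{layer_need}) for class 0, provided that the $e_j$ are
delivered.

A hash can be split into independent hashes with the same support and
smaller rates. We split the $e_i$ and the $c_j$ into such pieces, and
pair a piece $e$ of $e_i$ with a piece $c$ of $c_j$ of equal rate, subject
to $j\ge i$. In description 2 we replace $c$ by $c\oplus e$. Because
$j\ge i$, this sum is a function of the indices of layers $1,\ldots,j$.
Conditioned on all the maps $e_i$, the modified maps are still
independent and uniformly random. Thus the decoders of class 2 hold
independent hashes with the same rates and supports as before. The
decoders of class 0 receive both $c$ and $c\oplus e$, and recover $e$.
The unpaired pieces of the $e_i$ are appended to description 2.

It remains to choose the pairs. For $i=m,m-1,\ldots,1$, pair as much of
$e_i$ as possible with the parts of $c_i,\ldots,c_m$ that are still free.
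If something is left unpaired, let $J$ be the smallest $i$ at which this
happens. Then all of $c_J,\ldots,c_m$ is paired with parts of
$e_J,\ldots,e_m$, and every $e_i$ with $i<J$ is fully paired. The unpaired
rate is therefore $\nu(\{p>\alpha_{J-1}\})\le\Delta'$. By
Lemma~\ref{lem_code}, $\cR(\Delta')$ is achievable.

\subsection{Achievability for Three Decoders}

Let $\delta$ denote the right side of (\ref{closed_form}). We show that
$\cR(\delta)$ is achievable. Since $\delta\le\Delta^*$, the converse then
gives $\delta=\Delta^*$, which proves Theorem~\ref{thm_three}.

First suppose that $p_0\le\min\{p_1,p_2\}$. If
$\lambda_0\ge\min\{\lambda_1,\lambda_2\}$, then
$\cQ_0\subseteq\cQ_1\cup\cQ_2$ and $\Delta'=0$. Otherwise, the term $j=0$ of
(\ref{horizontal}) equals $\Delta(\lambda_0)$. The terms with $j\ge1$ are
nonpositive, because $\alpha_j\ge p_0$. In both cases $\Delta'\le\delta$,
and the scheme of Section~\ref{sec_nested} suffices.

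From now on, suppose that $p_0>\min\{p_1,p_2\}$, and set
$q_l=\min\{p_l,p_0\}$. The overlap $\cQ_1\cap\cQ_2$ lies below the height
$p_0$. Hence, for $\tau\ge\lambda_0$,
\begin{align}
\Delta(\tau)=r(p_0,\tau)-r(q_1,\max\{\tau,\lambda_1\})
-r(q_2,\max\{\tau,\lambda_2\})\label{delta_formula}
\end{align}
We have $\delta\ge\Delta(\lambda_0)$, and $r$ is nonincreasing in its second
argument. Therefore
\begin{align}
\delta\ge r(p_0,\lambda_0)-r(q_1,t_1)-r(q_2,t_2),\qquad
t_1\in\{\lambda_0,\lambda_1\},\quad t_2\in\{\lambda_0,\lambda_2\}
\label{four_bounds}
\end{align}

We next construct layers $W,U_1,U_2$, where $W$ is fresh, such that
$(W,U_l)$ has precision $q_l$, the triple has some precision $q\le p_0$,
and
\begin{align}
\gamma+r(p_0,\lambda_0)-r(q,\lambda_0)\le\delta\label{key}
\end{align}
Here $\gamma$ is the mutual information between the noises of $U_1$ and
$U_2$.

If $p_0\le p_1+p_2$, then $p_0\le q_1+q_2$. Take $W,U_1,U_2$ fresh, with
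precisions $q_1+q_2-p_0$, $p_0-q_2$ and $p_0-q_1$. Then $q=p_0$ and
$\gamma=0$, so (\ref{key}) holds.

If $p_0>p_1+p_2$, then $q_l=p_l$. Let $W$ have precision zero, and take
scalar $U_1,U_2$ from Lemma~\ref{lem_pair} with
$\tau=\max\{\lambda_0,\tau^*\}$. When $q_1q_2>0$, the root $\tau^*$ exceeds
$\sqrt{q_1q_2}$ and solves $q(\tau^*)=p_0$. When $q_1q_2=0$, we have
$\tau^*=0$. In both cases $q=q(\tau)\le p_0$, and either $\tau=\lambda_0$ or
$q=p_0$. It follows that
\begin{align}
\gamma+r(p_0,\lambda_0)-r(q,\lambda_0)
&=\gamma+r(p_0,\tau)-r(q,\tau)\\
&=r(p_0,\tau)-r(q_1,\tau)-r(q_2,\tau)\label{k2}\\
&\le\Delta(\tau)\le\delta\label{k3}
\end{align}
where (\ref{k2}) uses (\ref{gamma}), and (\ref{k3}) uses
(\ref{delta_formula}). This proves (\ref{key}). In particular,
$\delta\ge\gamma\ge0$.

We now add fresh layers $T,Z_1,Z_2$ of precisions $p_0-q$, $p_1-q_1$ and
$p_2-q_2$, and use the order $W,U_1,U_2,T,Z_1,Z_2$. The layer $U_l$ has the
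ancestor $W$, the layer $T$ has the ancestors $W,U_1,U_2$, and $Z_l$ has the
ancestors $W,U_l$. Then $\kappa(\cA)=\gamma$ if $\cA$ contains $U_2$ but not
$U_1$, and $\kappa(\cA)=0$ otherwise. We use five independent hashes:
\begin{center}
\begin{tabular}{c|l|l}
description & support & rate\\ \hline
1 & $W,U_1$ & $r(q_1,\lambda_1)$\\
1 & $W,U_1,Z_1$ & $r(p_1,\lambda_1)-r(q_1,\lambda_1)$\\
2 & $W,U_2$ & $r(q_2,\lambda_2)+\gamma$\\
2 & $W,U_2,Z_2$ & $r(p_2,\lambda_2)-r(q_2,\lambda_2)$\\
2 & $W,U_1,U_2,T$ & $\delta-\gamma$
\end{tabular}
\end{center}
The descriptions have rates $\mu(\cQ_1)$ and $\mu(\cQ_2)+\delta$.

Side decoder $l$ decodes $\{W,U_l\}$ and then adds $Z_l$. Its first hash has
rate $F_l(\{W,U_l\})$, which meets (\ref{need}) because $F_l\ge0$. Its
second hash has exactly the rate required for $Z_l$. It attains
precision $p_l$.

The central decoder decodes $\cA=\{W,U_1,U_2,T\}$ in one step, and
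$F_0(\cA)=r(p_0,\lambda_0)$. The closed proper subsets of $\cA$ give the
following conditions:
\begin{center}
\begin{tabular}{l|l|l}
$\cB$ & available rate & $F_0(\cA)-F_0(\cB)$\\ \hline
$\emptyset$ or $\{W\}$ & $r(q_1,\lambda_1)+r(q_2,\lambda_2)+\delta$
 & at most $r(p_0,\lambda_0)$\\
$\{W,U_1\}$ & $r(q_2,\lambda_2)+\delta$
 & $r(p_0,\lambda_0)-r(q_1,\lambda_0)$\\
$\{W,U_2\}$ & $r(q_1,\lambda_1)+\delta-\gamma$
 & $r(p_0,\lambda_0)-r(q_2,\lambda_0)-\gamma$\\
$\{W,U_1,U_2\}$ & $\delta-\gamma$
 & $r(p_0,\lambda_0)-r(q,\lambda_0)$
\end{tabular}
\end{center}
The available rate suffices in the first three rows by
(\ref{four_bounds}), and in the last row by (\ref{key}). The central
decoder attains precision $p_0$. Lemma~\ref{lem_code} completes the proof.

\section{Extension to an Arbitrary Number of Decoders}

We now prove Theorem~\ref{thm_many}. The outer bound was established in
Section~\ref{sec_converse}. For the inner bound, we compare a horizontal
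cut with a vertical one. For $\alpha>0$,
\begin{align}
\nu(\{p>\alpha\})-\nu(\{\lambda\ge\alpha\})
\le\mu(\{p>\alpha,\lambda<\alpha\})+\mu(\{p\le\alpha,\lambda\ge\alpha\})
=\log2
\end{align}
because each of the two sets has measure $r(\alpha,\alpha)=\frac12\log2$.
Also, $\nu(\{p>0\})=\Delta(\lambda_{\min})$. Thus
$\Delta'\le\Delta^*+\log2$, and Section~\ref{sec_nested} gives the inner
bound.

Next, assume that every quality in class 0 is at least as large as every
quality in classes 1 and 2. Let $q_l$ be the largest height of $\cQ_l$,
which is zero if $\cQ_l$ is empty. For $l=1,2$, build a chain of nested
layers as in Section~\ref{sec_nested}, using only the values $p_k$ of
class $l$. Stacked together, the layers of this chain have the form
$\mathbf h_lX+N_l$, with $\|\mathbf h_l\|^2=q_l$ and $\Cov(N_l)=\bI$. We
couple the two chains so that their joint precision $q$ and
$\gamma=I(N_1;N_2)$ satisfy
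\begin{align}
\gamma+\mu(\cQ_0\cap\{p>q\})\le\Delta^*\label{many_key}
\end{align}

Let $p(t)$ be the height of $\cQ_0$ at $\lambda=t$. If $p(t)\le q_1+q_2$ for
all $t$, independent noises make the left side of (\ref{many_key}) zero.
Otherwise, let $\lambda_0$ be the least quality in class 0. Let $\tau$ be
the smallest $t\ge\lambda_0$ with $t>\sqrt{q_1q_2}$ and $q(t)\le p(t)$. It
exists because $p(t)$ is nondecreasing and right-continuous. Use
Lemma~\ref{lem_pair} with this $\tau$, so that $q=q(\tau)$. By the
minimality of $\tau$ and the continuity of $q(t)$, we have $p(t)\le q$ for
$t<\tau$, and $p(t)\ge q\ge q_1+q_2$ for $t\ge\tau$. Moreover, $\cQ_l$ has
height $q_l$ at every $t\ge\tau$. Hence, by (\ref{gamma}),
\begin{align}
\Delta(\tau)&=\mu(\cQ_0\cap\{p>q\})+r(q,\tau)-r(q_1,\tau)-r(q_2,\tau)\\
&=\mu(\cQ_0\cap\{p>q\})+\gamma
\end{align}
which proves (\ref{many_key}).

We order chain 1 before chain 2. Let $\cA_j$ be the first $j$ layers of
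chain $l$, and let $\cS_j$ be the corresponding strip. Description $l$
carries a hash supported on $\cA_j$ of rate
\begin{align}
\mu(\cQ_l\cap\cS_j)+\kappa(\cA_j)-\kappa(\cA_{j-1})
\end{align}
Along chain 1, $\kappa$ is zero. Along chain 2, $\kappa(\cA_j)$ is the
mutual information between the noises of $\cA_j$ and of chain 1, and it
increases to $\gamma$. The rates so far are $\mu(\cQ_1)$ and
$\mu(\cQ_2)+\gamma$, and the decoders of classes 1 and 2 can decode their
layers one at a time.

A decoder of class 0 decodes chain 1 and then chain 2, one layer at a
time. By (\ref{F_def}), the rate required for a layer does not increase
when the quality improves or when more layers are known, so the same
hashes suffice. Finally, add a chain of fresh layers, with all earlier
layers as ancestors, that raises the precision from $q$ through the
values $p_k>q$ of class 0. By (\ref{layer_need}), it needs hashes of total
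rate $\mu(\cQ_0\cap\{p>q\})$. We append them to description 2. By
(\ref{many_key}), $\cR(\Delta^*)$ is achievable.

\section{Extension to Vector Sources}

We now prove Theorem~\ref{thm_vector}. The test channel is the one used
in~\cite{WV}, and the Lagrange multipliers are handled as in channel
enhancement~\cite{WSS}.

Let $\bB$ attain the maximum in (\ref{vector_sum}), and set
$\bK_0=\bL_0^{-1}$. For $\bP\succeq\bzero$, the matrix
$\bG(\bP)=\bP(\bI+\bB\bP)^{-1}$ is positive semi-definite, and
\begin{align}
\bB^{1/2}\bG(\bP)\bB^{1/2}=\bI-(\bI+\bB^{1/2}\bP\bB^{1/2})^{-1}\prec\bI
\label{G_identity}
\end{align}
Let $\bS=\sum_{l=1}^L\bG(\bP_l)$. The gradient of $2\Psi$ at $\bB$ is
$\bG(\bP_0)-\bS$. The constraint set is convex and has an interior point.
Hence there are $\bM_0,\bM_1\succeq\bzero$ such that
\begin{align}
\bG(\bP_0)+\bM_0=\bS+\bM_1,\qquad\bB\bM_0=\bzero,\qquad
(\bK_0-\bB)\bM_1=\bzero\label{kkt}
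\end{align}
Set $\bS_\theta=\bS+\theta\bM_1$. From (\ref{G_identity}) and (\ref{kkt}),
\begin{align}
\bB^{1/2}\bS_\theta\bB^{1/2}\preceq\bB^{1/2}\bG(\bP_0)\bB^{1/2}\prec\bI,
\qquad0\le\theta\le1\label{S_bound}
\end{align}

We first prove the converse. As before, we may take $\epsilon=0$, since
Lemma~\ref{lem_monotone} also applies to $(\bD_k+\epsilon\bI)^{-1}-\bL_k$.
Inequality (\ref{mono_c}) gives $R_l\ge r(\bP_l,\bL_l)$. If
$\bL\succeq\bL_k$ for $k=0,\ldots,L$, then
\begin{align}
\sum_{l=1}^LR_l
&\ge\sum_{l=1}^L\left[r(\bP_l,\bL_l)-r(\bP_l,\bL)\right]
+H_{(M_1,\ldots,M_L)}(\bL)\label{v1}\\
&\ge\sum_{l=1}^Lr(\bP_l,\bL_l)+\Psi(\bL^{-1})\label{v2}
\end{align}
where (\ref{v1}) uses $R_l\ge H_{M_l}(\bL_l)$, (\ref{mono_b}) and
subadditivity, and (\ref{v2}) uses (\ref{mono_a}) and (\ref{mono_c}). By
continuity, $\bL^{-1}$ can be replaced in (\ref{v2}) by any positive
semi-definite matrix that lies below all the $\bL_k^{-1}$.

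The maximizer $\bB$ is such a matrix. This is immediate under (i). Under
(ii), (\ref{G_identity}), (\ref{S_bound}) and $L\ge2$ give
\begin{align}
2\left[\bI-(\bI+\bB^{1/2}\bL_*\bB^{1/2})^{-1}\right]
\preceq\bB^{1/2}\bS\bB^{1/2}\prec\bI
\end{align}
Thus $\bB^{1/2}\bL_*\bB^{1/2}\prec\bI$, so that
$\bB\prec\bL_*^{-1}\preceq\bL_l^{-1}$ for $l=1,\ldots,L$. This proves the
converse.

We turn to achievability. Let $\bH$ be the column of blocks
$\bP_1^{1/2},\ldots,\bP_L^{1/2}$, and let $\bm\Theta$ be block diagonal with
blocks $\bI+\bP_l^{1/2}\bB\bP_l^{1/2}$. Then
$\bH^\top\bm\Theta^{-1}\bH=\bS$. We take layers $U_l=\bP_l^{1/2}X+N_l$
without ancestors, whose joint noise covariance is
\begin{align}
\bm\Sigma=\bm\Theta-\bH\bB\bH^\top
\end{align}
This matrix is positive definite by (\ref{S_bound}). Its diagonal blocks
equal $\bI$, so $U_l$ has precision $\bP_l$. Furthermore,
\begin{align}
\sum_{l=1}^L\kappa(\{U_l\})=-\frac12\log|\bm\Sigma|
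=-\frac12\log|\bI-\bB\bS|-\frac12\sum_{l=1}^L\log|\bI+\bB\bP_l|
\label{total_kappa}
\end{align}

Define $\bm\Pi_\theta=\bS_\theta(\bI-\bB\bS_\theta)^{-1}$. Since
$\bm\Sigma\bm\Theta^{-1}\bH=\bH(\bI-\bB\bS)$, the joint precision of
$U_1,\ldots,U_L$ is $\bm\Pi_0$. By (\ref{kkt}),
\begin{align}
\bI-\bB\bS_1=(\bI+\bB\bP_0)^{-1},\qquad\bm\Pi_1=\bP_0+\bM_0\succeq\bP_0
\end{align}
We also have $\bm\Pi_1\succeq\bm\Pi_0$, because
\begin{align}
\frac{d}{d\theta}\bm\Pi_\theta
=(\bI-\bS_\theta\bB)^{-1}\bM_1(\bI-\bB\bS_\theta)^{-1}\succeq\bzero
\end{align}
We add a fresh layer $T$ of precision $\bm\Pi_1-\bm\Pi_0$, with ancestors
$U_1,\ldots,U_L$. The last condition in (\ref{kkt}) gives
\begin{align}
\bI+\bK_0\bm\Pi_\theta=\big(\bI+(\bK_0-\bB)\bS\big)(\bI-\bB\bS_\theta)^{-1}
\end{align}
and therefore
\begin{align}
r(\bm\Pi_1,\bL_0)-r(\bm\Pi_0,\bL_0)
=\frac12\log|\bI-\bB\bS|+\frac12\log|\bI+\bB\bP_0|\label{T_rate}
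\end{align}

Description $l$ carries a hash supported on $\{U_l\}$ of rate
$F_l(\{U_l\})=r(\bP_l,\bL_l)+\kappa(\{U_l\})$, from which decoder $l$
decodes $U_l$. Description $L$ also carries a hash supported on all layers,
of rate (\ref{T_rate}). This lets the central decoder decode $T$ once it
has $U_1,\ldots,U_L$. By (\ref{total_kappa}) and (\ref{T_rate}), the sum rate
equals (\ref{vector_sum}). Since $\kappa(\{U_1\})=0$, the first rate is
$r(\bP_1,\bL_1)$. For $L=2$, symmetry and time sharing then give the whole
region.

It remains to check that the central decoder can decode
$U_1,\ldots,U_L$ jointly. By (\ref{F_def}), condition (\ref{need}) reads
\begin{align}
h(U_{\cB^c}|U_\cB,Y_0)\le\sum_{l\in\cB^c}h(U_l|Y_l),\qquad
\cB\subsetneq\{1,\ldots,L\}\label{joint}
\end{align}
Under (i), this holds because $h(U_l|Y_0)\le h(U_l|Y_l)$.

Under (ii), set $\iota=\frac12\log(|\bK\bL_*|/4^d)$, so that
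$I(U_l;Y_l)\le I(X;Y_l)\le\iota/2$. For $l\ne l'$, the difference
$\bP_l^{-1/2}U_l-\bP_{l'}^{-1/2}U_{l'}$ contains only noise, and its
covariance is at most $2\bP_l^{-1}+2\bP_{l'}^{-1}\preceq4\bL_*^{-1}$. Also,
$\bP_l^{-1/2}U_l$ has covariance at least $\bK$. Hence
$I(U_l;U_{l'})\ge\iota$. Expand $h(U_{\cB^c}|U_\cB)$ by the chain rule. Every
term is conditioned on at least one other layer, except for one term
when $\cB=\emptyset$. As $L\ge2$, at least $|\cB^c|/2$ terms are so
conditioned. Therefore
\begin{align}
h(U_{\cB^c}|U_\cB,Y_0)\le\sum_{l\in\cB^c}\left[h(U_l)-\frac\iota2\right]
\le\sum_{l\in\cB^c}h(U_l|Y_l)
\end{align}
which is (\ref{joint}). This completes the proof.

\section{Conclusions}

We have determined the rate region of the scalar Gaussian
two-description problem with jointly Gaussian side information of
arbitrary quality at each of its three decoders. The converse carries
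each distortion constraint to all better side information qualities, and
then compares the descriptions at one auxiliary quality. The matching
schemes use correlated quantization, joint decoding, and network coding
of bin indices. For any finite number of decoders, the same bound gives
the sum rate to within one bit. For vector sources with individual and
central decoders, the method gives the exact sum rate under either
condition of Theorem~\ref{thm_vector}. We do not know whether
$\cR(\Delta^*)$ is the rate region for every set of more than three
decoders.

\appendix
\section{Proof of Lemma~\ref{lem_code}}\label{app_code}

Fix $\epsilon>0$. To each description we add, for every closed set, a new
independent hash of rate $(m+2)\epsilon$ with that support. This increases
the rates by $O(\epsilon)$, and every condition (\ref{need}) now holds with
a margin of $(m+2)\epsilon$. We write $f$ for the conditional densities of
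the Gaussian model, extended to sequences by taking products. Let
\begin{align}
\rho_j=h(V_j|V_{\pi(j)})-h(N_j|N_1,\ldots,N_{j-1}),\qquad
n_j=\left\lceil e^{n(\rho_j+\epsilon)}\right\rceil
\end{align}

\emph{Encoding.} For each layer $j$ and each tuple of indices of its
ancestors, draw $n_j$ codewords independently from
$f(\cdot|v_{\pi(j)}^n)$, where $v_{\pi(j)}^n$ are the ancestor codewords with
those indices. The encoder selects the indices in the order
$j=1,\ldots,m$. Among the $n_j$ codewords attached to the ancestors already
selected, it picks one with probability proportional to
\begin{align}
\ell_j(v^n)=\frac{f(v^n|X^n,V_1^n,\ldots,V_{j-1}^n)}{f(v^n|V_{\pi(j)}^n)}
\end{align}
where $V_1^n,\ldots,V_{j-1}^n$ are the codewords selected so far.

We compare this with an ideal experiment. There, the $j$th index is
uniform, the codeword at the selected position is drawn from
$f(\cdot|X^n,V_1^n,\ldots,V_{j-1}^n)$, and all other codewords are drawn as
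before. In the ideal experiment, the source, the side information and
the selected codewords are i.i.d.\ in time with the law of the Gaussian
model.

Given the same past, the total variation distance between the two
versions of step $j$ is
\begin{align}
\frac12E\left|\frac1{n_j}\sum_{i=1}^{n_j}\ell_j(\tilde V^n(i))-1\right|
\label{tv}
\end{align}
where the $\tilde V^n(i)$ are i.i.d.\ with density $f(\cdot|V_{\pi(j)}^n)$.
Split $\ell_j$ according to whether it exceeds $e^{n(\rho_j+\epsilon/2)}$.
Bound the small part by its variance and the large part by its mean.
After averaging over the ideal past, (\ref{tv}) is at most
\begin{align}
\frac12e^{-n\epsilon/4}
+\Pr\left[\log\ell_j(V_j^n)>n(\rho_j+\epsilon/2)\right]
\end{align}
with the probability taken in the ideal experiment. There,
$\log\ell_j(V_j^n)$ is a sum of $n$ i.i.d.\ terms of mean $\rho_j$, so this
bound tends to zero. Summing over $j$, the total variation distance
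between the two experiments tends to zero. It is thus enough to analyze
decoding in the ideal experiment.

\emph{Decoding.} Suppose that decoder $k$ knows the indices of
$\cA_{u-1}$, and write $\cA=\cA_u$. It looks for the unique extension to
$\cA$ that matches all of its hashes supported inside $\cA$, and whose
codewords satisfy
\begin{align}
\frac1n\log\frac{f(v_{\cA\setminus\cB}^n|v_\cB^n,Y_k^n)}
{\prod_{j\in\cA\setminus\cB}f(v_j^n|v_{\pi(j)}^n)}
\ge\omega_\cB-\epsilon\label{test}
\end{align}
for every closed $\cB$ with $\cA_{u-1}\subseteq\cB\subsetneq\cA$. Here
$\omega_\cB$ is the mean of the left side for the selected codewords. By
(\ref{F_def}),
\begin{align}
\omega_\cB=\sum_{j\in\cA\setminus\cB}\rho_j-F_k(\cA)+F_k(\cB)
\end{align}
By the law of large numbers, the selected tuple passes these tests with
probability tending to one.

For any other extension, let $\cB$ be the set of layers $j\in\cA$ such that
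the indices of $j$ and of all its ancestors are correct. This set is
closed, and $\cA_{u-1}\subseteq\cB\subsetneq\cA$. At most
$\prod_{j\in\cA\setminus\cB}n_j$ extensions have a given $\cB$. Given the
selected indices, the selected codewords and $Y_k^n$, the codewords of
such an extension outside $\cB$ have the density in the denominator of
(\ref{test}). They pass that test with probability at most
$e^{-n(\omega_\cB-\epsilon)}$.

A hash whose support is contained in $\cA$ but not in $\cB$ is evaluated at
a wrong argument. The hashes of the family are independent of one
another, and of the codebooks and the selected indices. So these hashes
all match with probability at most a constant times
\begin{align}
e^{-n\left[F_k(\cA)-F_k(\cB)+(m+2)\epsilon\right]}
\end{align}
Multiplying the three bounds, the probability of accepting a wrong
extension is $O(e^{-n\epsilon})$. A union bound over the steps and the
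decoders shows that all of them succeed with probability tending to one.

\emph{Distortion.} Decoder $k$ applies the linear estimator
$E[X|V_{\cA_s},Y_k]$ to each symbol. It outputs zero instead if decoding
fails, or if the average energy of the estimate exceeds
$\mathrm{tr}\,\bK+1$. The empirical error matrix then converges in
probability to $(\bL_k+\bP_{\cA_s})^{-1}$ in the ideal experiment, and hence
also in the actual one. Its trace is at most
$2\|X^n\|^2/n+2(\mathrm{tr}\,\bK+1)$, which is uniformly integrable. The
convergence therefore holds in mean. The codebooks, the hashes and the
random seeds of the encoder are independent of the source and the side
information. For large $n$, we can fix them so that the sum over the
decoders of the expected norms of the deviations is at most $\epsilon$.
This gives a deterministic code with the required distortions. Letting
$\epsilon\to0$ completes the proof.

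\end{document}
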